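\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\title{Infinitely Divisible Noise for Differential Privacy:\\ Optimal Error for Every Number of Honest Parties at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed differential privacy, each party contributes a share of the noise, and only the shares of honest parties protect the data. Harrison and Manurangsi showed that for each large $\eps$ there is an infinitely divisible $\eps$-DP noise with the optimal mean squared error (MSE), namely $O(\Delta^2e^{-2\eps/3})$ over the reals and $O(\min\{\Delta^3e^{-\eps},\Delta^2e^{-2\eps/3}\})$ over the integers. Their noise is tuned to one $\eps$, and its continuous version has no pure DP guarantee once half of the shares are missing.

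We strengthen their theorem by exchanging the quantifiers. In each setting we give one explicit distribution, independent of $\eps$, whose convolution powers attain these bounds for all $\eps\ge1$ simultaneously. The noise is thus order-optimal for the privacy it provides, whatever fraction of the parties is honest. We also find exactly how far this extends as $\eps\to0$. The $t$-th convolution power of our distribution is $\eps$-DP with
\[
\mathrm{MSE}=t\Delta^2=\frac{\Delta^2}{\eps^2}\bigl(2\log\log t+5\log\log\log t-\log\pi+o(1)\bigr),
\]
and no sequence of i.i.d.\ shares improves even the constant $-\log\pi$ for all large $t$. Finally, we determine up to an absolute constant the least MSE of infinitely divisible noise under an arbitrary family of requirements, each prescribing a number of honest parties, a sensitivity and a privacy level. The bounds of Harrison and Manurangsi are the case of one requirement.
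\end{abstract}

\section{Introduction}

Differential privacy (DP) limits how much the output of an algorithm can depend on any one record. This paper concerns its pure form.

\begin{definition}[\cite{DMNS06}]
A mechanism $M$ is $\eps$-DP if $\Pr[M(x)\in E]\le e^\eps\Pr[M(x')\in E]$ for every measurable set $E$ and all neighboring datasets $x,x'$.
\end{definition}

We consider mechanisms that release $q(x)+Z$, where the query $q$ has sensitivity $\Delta$ and the noise $Z$ does not depend on the data. The least MSE of such a mechanism is attained by staircase noise \cite{GV16}. For $\eps\ge1$ it has order
\[
V^*(\eps,\Delta)=\begin{cases}\Delta^2e^{-2\eps/3}&\text{for real-valued queries},\\ \min\{\Delta^3e^{-\eps},\Delta^2e^{-2\eps/3}\}&\text{for integer-valued queries}.\end{cases}
\]
If no single party is trusted to draw $Z$, it can be generated as a sum of i.i.d.\ shares. This is possible for any number of parties exactly when $Z$ is \emph{infinitely divisible}, that is, when $Z=Z_1$ for a process $(Z_t)_{t\ge0}$ with stationary independent increments. The main theorem of Harrison and Manurangsi \cite{HM25} says that for each $\eps\geq 2$ some infinitely divisible noise has MSE $O(V^*(\eps,\Delta))$.

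That theorem concerns a single time $t$. When only a fraction $\gamma$ of the parties add their shares and keep them secret, the data is protected by $Z_{\gamma t}$. The designer rarely knows $\gamma$, and different users may assume different values. We therefore ask whether one process can be optimal at all times. We show that it can throughout the range $\eps\ge1$, and we determine the exact loss as $\eps\to0$.

\subsection{Related work}

The closest work is \cite{HM25}, which improved the $O(\Delta^2e^{-\eps/4})$ bound of Pagh and Stausholm \cite{PS22}. Both papers add a narrow noise to a wide noise that is usually negligible, and we keep this idea. The motivation of unknown honest fractions is also taken from \cite{HM25}. Their generalized discrete Laplace (GDL) noise has a privacy bound for every honest fraction, but its MSE bound $O(\Delta^3e^{-\eps})$ is far from $V^*$ when $\Delta\gg e^{\eps/3}$. Their multi-scale discrete Laplace (MSDLap) noise attains $O(V^*)$, but in the continuous setting it does not survive the loss of half of the shares (Observation~\ref{obs:hm}).

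The usual remedy for dropouts is to enlarge the shares in advance \cite{BKM22}, which calibrates the noise to one chosen honest fraction. Symmetric stable noise is closed under summation and gives pure DP \cite{ZA23}, but has infinite variance. Skellam noise \cite{AKL21}, which we use as a building block, does not give pure DP by itself. Gradual and multi-tier release \cite{KHP16,Wang26} pass between privacy levels by adding independent noise. There the increments come in a fixed order and have different laws, so they do not serve as interchangeable shares. Noise whose privacy loss grows slowly with the sensitivity is studied in \cite{Fin24}.

Our lower bounds borrow two classical techniques. One is the truncation argument of Fuk and Nagaev \cite{FN71}. The other is to sum normal approximation errors against $1/n$ after truncating the variance, as in Friedman, Katz and Koopmans \cite{FKK66}. Variance tails of order $1/\log\log$, which are critical for us, are also critical in Feller's work on the law of the iterated logarithm \cite{Fel46}.

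\subsection{Our contributions}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Distribution & MSE & Privacy loss at fraction $\gamma$ & Reference\\ \hline
GDL ($\eps>2+\log\Delta$) & $\Delta^3e^{-\eps}$ & $\eps+\log(1/\gamma)$ & \cite{HM25}\\
Discrete MSDLap & $\min\{\Delta^3e^{-\eps},\Delta^2e^{-2\eps/3}\}$ & stated for $\gamma=1$ & \cite{HM25}\\
\textbf{Discrete IL} & $\min\{\Delta^3e^{-\eps},\Delta^2e^{-2\eps/3}\}$ & $\eps+\frac32\log(1/\gamma)$ & Corollary~\ref{cor:dropout}\\ \hline
Continuous MSDLap & $\Delta^2e^{-2\eps/3}$ & $\infty$ for $\gamma\le1/2$ & \cite{HM25}, Obs.~\ref{obs:hm}\\
\textbf{Continuous IL} & $\Delta^2e^{-2\eps/3}$ & $\eps+\frac32\log(1/\gamma)$ & Corollary~\ref{cor:dropout}\\ \hline
\end{tabular}
\caption{Infinitely divisible noise that is $\eps$-DP when all parties are honest. Constant factors in the MSE are omitted, and new results are in bold.}
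\end{table}

In Section~\ref{sec:family}, we consider any family of requirements of the form ``$Z_t$ is $\eps$-DP for sensitivity $\Delta$''. Theorem~\ref{thm:family} gives the least variance that meets all of them, up to an absolute constant, in both the discrete and the continuous setting.

In Section~\ref{sec:il}, we introduce the iterated-logarithm (IL) mechanism, a single process with $\Var Z_t=t\Delta^2$. It attains MSE $O(V^*(\eps,\Delta))$ for every $\eps\ge1$ (Theorem~\ref{thm:high}). As $t\to\infty$, it is $\eps$-DP with
\[
t\eps^2=2\log\log t+5\log\log\log t-\log\pi+o(1)
\]
(Theorem~\ref{thm:low}). In that regime its MSE exceeds the Laplace mechanism's $2\Delta^2/\eps^2$ by a factor $(1+o(1))\log\log(1/\eps)$.

In Section~\ref{sec:lower}, we prove that all three terms of this expansion are optimal (Theorem~\ref{thm:lower}). The lower bound covers all i.i.d.\ shares of finite variance, including those that are not symmetric or not infinitely divisible.

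\section{Preliminaries}

In the \emph{continuous setting}, noise and shifts are real and $\Delta>0$. In the \emph{discrete setting}, they are integers, $\Delta\in\N$, and ``density'' means probability mass function. Statements apply to both unless we say otherwise. For $s>0$, let $\hat s=s$ in the continuous setting and $\hat s=\max\{s,1\}$ in the discrete setting. Logarithms are natural.

\paragraph{Differential privacy.}
A noise $Z$ is \emph{$\eps$-DP for sensitivity $\Delta$} if $\Pr[Z+\xi\in E]\le e^\eps\Pr[Z\in E]$ for all measurable $E$ and all $|\xi|\le\Delta$. For $(\eps,\delta)$-DP, one adds $\delta$ on the right. Adding independent noise preserves privacy (post-processing). Noise that is $\eps$-DP for sensitivity $\Delta$ is $k\eps$-DP for sensitivity $k\Delta$, for each $k\in\N$ (group privacy). Our noises are symmetric, so their MSE is their variance. Our lower bounds are on the variance, and hence also on the MSE.

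\paragraph{Distributions.}
A \emph{process} is a L\'evy process $(Z_t)$ with finite variance; see \cite{Sato}. Its \emph{rate} is $v=\Var Z_1$, so that $\Var Z_t=vt$. Its jumps up to time $t$ form a Poisson point process of intensity $t\nu$, where the L\'evy measure $\nu$ satisfies $\int y^2\nu(dy)\le v$.

Let $L_\beta$ be the continuous or discrete Laplace distribution, with density $c_\beta e^{-\beta|x|}$. In the discrete setting we only use $\beta\le1$. Then in both settings $\beta/4\le c_\beta\le\beta/2$ and $\Var L_\beta\le2/\beta^2$.

Let $\phi_V$ be the density of $N(0,V)$. The \emph{core distribution} $P_V$ is $N(0,V)$ in the continuous setting. In the discrete setting it is the Skellam distribution, the law of the difference of two independent $\mathrm{Poisson}(V/2)$ variables. It has variance $V$, satisfies $P_V*P_{V'}=P_{V+V'}$, and has moment generating function $e^{V\chi(\theta)}$, where $\chi(\theta)=\theta^2/2$ or $\cosh\theta-1$, respectively. The next lemma is proved in Appendix~\ref{app:core}.

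\begin{lemma}\label{lem:core}
The density $p_V$ of $P_V$ is even and nonincreasing in $|x|$. Moreover:
\begin{enumerate}
\item[(i)] $p_{s^2}(x)\le\hat s^{-1}\exp(s^2\chi(\theta)-\theta|x|)$ for all $\theta\ge0$.
\item[(ii)] Let $\alpha=\eps/\Delta$, $\alpha V\ge8\Delta$ and $|\xi|\le\Delta$. If $p_V(x-\xi)>e^\eps p_V(x)$, then
\[
|x|\ge\alpha V/2\quad\text{and}\quad p_V(x-\xi)-p_V(x)\le2|x|\Delta V^{-3/2}e^{-\alpha|x|/8}.
\]
\item[(iii)] In the discrete setting, uniformly over $V\ge1$ and $k\in\Z$,
\[
p_V(k)=\phi_V(k)+O(V^{-3/2}),\qquad p_V(k)-p_V(k-1)=\phi_V'(k)+O(V^{-3/2}).
\]
\end{enumerate}
\end{lemma}

The following observation explains why we use $P_V$, and not Laplace noise, as the narrow component.

\begin{observation}\label{obs:hm}
If $Z_1$ is the continuous noise of \cite[Theorem 21]{HM25} and $t\le1/2$, then $Z_t$ is not $\eps$-DP for any finite $\eps$.
\end{observation}
\begin{proof}
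Here $Z_t=rX_t+Y_t$, where $0<r\le\Delta$, the variable $X_t$ is integer-valued with an atom at $0$, and $Y_t$ is an independent difference of two i.i.d.\ gamma variables of shape $t$. Their density $f$ is decreasing and is not square integrable. The density of $Y_t$ is $\int_0^\infty f(u)f(u+|y|)\,du$, which is at most $f(|y|)$ and tends to infinity as $y\to0$. So the density of $Z_t$ tends to infinity at $0$ and is bounded near $r/2$.
\end{proof}

\section{Optimal noise for a family of privacy requirements}\label{sec:family}

A process \emph{meets} the requirement $\rho=(t,\Delta,\eps)$ if $Z_t$ is $\eps$-DP for sensitivity $\Delta$. We will see that each requirement claims a certain share of the variance for jumps of a certain size.

\begin{definition}
The \emph{scale} of $\rho=(t,\Delta,\eps)$ is $b=\Delta/\min\{1,\eps\}$. Given $v>0$, put $s=\sqrt{vt}$. Call $\rho$ \emph{peaked} at $v$ if $\eps\ge1$ and $\eps s^2<\Delta^2$, and \emph{flat} otherwise. Its \emph{weight} is
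\[
\omega_\rho(v)=\begin{cases}e^{-\eps}\Delta^3/(s^2\hat s)&\text{if $\rho$ is peaked},\\ \exp(-\eps^2s^2/\Delta^2)&\text{if $\rho$ is flat}.\end{cases}
\]
For a family $\cR$ of requirements, let $\omega_j(v)$ be the supremum of the weights of those with scale in $[2^j,2^{j+1})$, or $0$ if there are none. Let $\Phi(v)=\sum_{j\in\Z}\omega_j(v)$.
\end{definition}

\begin{theorem}\label{thm:family}
There is an absolute constant $C$ such that, for every family $\cR$ and every $v>0$:
\begin{enumerate}
\item[(a)] If $\Phi(v)\le1/2$, then a symmetric process of rate at most $Cv$ meets all of $\cR$.
\item[(b)] If a process of rate $v$ meets all of $\cR$, then $\Phi(Cv)\le1/2$.
\end{enumerate}
Hence the optimal rate is $\Theta(\inf\{v:\Phi(v)\le1/2\})$.
\end{theorem}

In particular, requirements at the same scale can share their jumps at no extra cost. This gives the first part of the following corollary.

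\begin{corollary}\label{cor:examples}
\begin{enumerate}
\item[(a)] For each $\Delta$, one process of rate $O(1)$ meets $(V^*(\eps,\Delta),\Delta,\eps)$ for all $\eps\ge1$.
\item[(b)] For $n\ge16$, the optimal rate for $\{(m,\Delta,m^{-1/2}):2\le m\le n\}$ is $\Theta(\Delta^2\log\log n)$.
\item[(c)] In the continuous setting, let $\Delta_i$ be distinct powers of $2$ and let $\eps_i\ge1$. The least MSE of an infinitely divisible noise that is $\eps_i$-DP for sensitivity $\Delta_i$ for all $i$ is $\Theta\bigl((\sum_i\Delta_i^3e^{-\eps_i})^{2/3}\bigr)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) All scales equal $\Delta$. Take $v=2$. A flat requirement has weight at most $e^{-\eps}\le1/2$. A peaked one has $s^2=2V^*$. Its weight is at most $1/2$, by $\hat s\ge s$ if $V^*=\Delta^2e^{-2\eps/3}$ and by $\hat s\ge1$ otherwise.

(b) All weights equal $e^{-v/\Delta^2}$, and $\Theta(\log n)$ dyadic scales occur.

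(c) Let $R_i=\Delta_i/\sqrt v$ and $\Sigma=\sum_ie^{-\eps_i}R_i^3$. A peaked requirement has weight $e^{-\eps_i}R_i^3$. A flat one has $y=\eps_i/R_i^2\ge1$ and weight $e^{-\eps_iy}\le e^{-\eps_i}e^{1-y}\le2e^{-\eps_i}y^{-3/2}\le2e^{-\eps_i}R_i^3$. The flat requirements contribute at most $\sum_ie^{-R_i^2}R_i^3=O(1)$ to $\Sigma$. So $\Sigma-O(1)\le\Phi(v)\le2\Sigma$.
\end{proof}

\subsection{The mechanism}

We add Laplace jumps to the core distribution. The jumps are more private than necessary, and their slack covers the points where the core violates privacy.

\begin{lemma}\label{lem:patch}
Let $Z$ be the sum of a $P_V$ variable and a $\mathrm{Poisson}(\lambda)$ number of $L_\beta$ variables, all independent. Suppose that $\beta\Delta\le\eps$ and that, for all $x$ and all $|\xi|\le\Delta$,
\begin{equation}\label{eq:patch}
p_V(x-\xi)-e^\eps p_V(x)\le(e^\eps-e^{\beta\Delta})\,\lambda c_\beta\,e^{-\beta|x|-\beta\sqrt V}.
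\end{equation}
Then $Z$ is $\eps$-DP for sensitivity $\Delta$.
\end{lemma}
\begin{proof}
The density of $Z$ is $e^{-\lambda}(p_V+g)$, where $g=\sum_{k\ge1}\frac{\lambda^k}{k!}\,p_V*L_\beta^{*k}$. Each term contains a factor $L_\beta$, so $g(x-\xi)\le e^{\beta\Delta}g(x)$. The term $k=1$ and Jensen's inequality give $g(x)\ge\lambda c_\beta e^{-\beta|x|-\beta\sqrt V}$. Together with \eqref{eq:patch}, these yield $(p_V+g)(x-\xi)\le e^\eps(p_V+g)(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}(a)]
Let $K=2^{14}$ and $\beta_j=2^{-j-6}$. Let $Z_t$ be the sum of a core process with law $P_{Kvt}$ and, for each $j$, an independent compound Poisson process making $Kv\,\omega_j(v)4^{-j}$ jumps per unit time, each with law $L_{\beta_j}$. Only $j\ge0$ occurs in the discrete setting.

\emph{(Accuracy)} The rates of the summands total at most $Kv(1+2^{13}\Phi(v))=O(v)$. In particular the sum converges in $L^2$.

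\emph{(Privacy)} Fix $\rho=(t,\Delta,\eps)\in\cR$ with scale $b\in[2^j,2^{j+1})$, and put $\beta=\beta_j$ and $\alpha=\eps/\Delta$. By post-processing, we may keep only the $j$-th jump process and a core of any variance $V\le Ks^2$. The expected number $\lambda$ of jumps and the other parameters satisfy
\[
\lambda\ge\frac{K\omega_\rho(v)s^2}{b^2},\qquad c_\beta\ge\frac1{256b},\qquad\beta\Delta\le\frac{\min\{1,\eps\}}{32}.
\]
It remains to check \eqref{eq:patch}.

Suppose $\rho$ is peaked, so that $s<\Delta=b$. Take $V=s^2$. By Lemma~\ref{lem:core}(i) with $\theta=\beta$, the left side of \eqref{eq:patch} is at most $2\hat s^{-1}e^{-\beta|x|}$. The right side is at least
\[
\frac{e^\eps}2\cdot\frac{Ke^{-\eps}\Delta}{\hat s}\cdot\frac1{256\Delta}\cdot\frac{e^{-\beta|x|}}2\ge2\hat s^{-1}e^{-\beta|x|}.
\]

Suppose $\rho$ is flat. Take $V=Ks^2$ and put $A=\alpha^2s^2$. Then $e^{-A}=\omega_\rho(v)\le1/2$. We claim that
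\[
\eps s^2/\Delta^2\ge\log2\quad\text{and}\quad(s/b)^2\ge e^{-A}.
\]
If $\eps<1$, the left sides are $A/\eps$ and $A$, and both claims follow from $A\ge\log2$. If $\eps\ge1$, flatness gives $\eps s^2/\Delta^2\ge1$, so $A\ge\eps$ and $(s/b)^2\ge1/\eps\ge1/A$.

The first claim gives $\alpha V\ge8\Delta$, so Lemma~\ref{lem:core}(ii) applies. Put $u=\alpha|x|$. The left side of \eqref{eq:patch} can be positive only if $u\ge KA/2$, which implies $|x|\ge\sqrt V$. It is then at most
\[
\frac{2\eps u}{\alpha^2V^{3/2}}e^{-u/8}\le\frac\eps s\,ue^{-u/8}\le\frac\eps s\,e^{-u/16}\cdot32e^{-KA/64}.
\]
Since $e^\eps-e^{\beta\Delta}\ge\eps/2$ and $\beta\le\alpha/32$, the right side is at least
\[
\frac\eps2\cdot\frac{Ke^{-A}s^2}{b^2}\cdot\frac{e^{-u/16}}{256b}\ge\frac\eps s\,e^{-u/16}\cdot32e^{-5A/2}.
\]
As $K/64\ge5/2$, this proves \eqref{eq:patch}.
\end{proof}

\subsection{The lower bound}

Fix a process with rate $v$ and L\'evy measure $\nu$, and write $s=\sqrt{vt}$. We measure the share of the variance carried by jumps of size about $b$ by
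\[
G(b)=\frac1v\int y^2\min\Bigl\{\frac{|y|}b,\frac b{|y|}\Bigr\}\,\nu(dy)\le1.
\]
For $k\ge1$ we have $G(b)/k\le G(kb)\le kG(b)$. Summing two geometric series for each $y$ gives
\begin{equation}\label{eq:budget}
\sum_{j\in\Z}\ \sup_{2^j\le b<2^{j+1}}G(b)\le5.
\end{equation}
We first prove a tail bound of Fuk--Nagaev type.

\begin{lemma}\label{lem:tail}
For all $x>0$, $\ \Pr[|Z_t-\E Z_t|\ge x]=O\bigl(s^2G(x)/x^2+e^{-x^2/(8s^2)}\bigr)$.
\end{lemma}
\begin{proof}
Let $m=s^2G(x)/x^2$. We may assume $m\le1/128$. By the definition of $G$,
\[
t\nu(|y|>x/8)\le512m,\qquad t\int_{|y|>x/8}|y|\,d\nu\le64mx\le\frac x2,\qquad t\int_{|y|\le x/8}|y|^3d\nu\le mx^3.
\]
Obtain $Z'$ from $Z_t$ by removing the jumps with $|y|>x/8$ and centering. The probability in question is at most $512m+\Pr[|Z'|\ge x/2]$. A Chernoff bound with parameter $u/x$, using $e^z\le1+z+z^2/2+|z|^3e^{|z|}/6$, gives
\[
\Pr[|Z'|\ge x/2]\le2\exp\Bigl(-\frac u2+\frac{u^2s^2}{2x^2}+\frac{mu^3e^{u/8}}6\Bigr).
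\]
Take $u=\min\{x^2/(2s^2),4\log(1/m)\}$. The second term is at most $u/4$, and the third is $O(1)$ because $m\le e^{-u/4}$. The bound is therefore $O(e^{-u/4})$, as required.
\end{proof}

\begin{lemma}\label{lem:demand}
There are absolute constants $C_0\ge64$ and $c_0>0$ with the following property. If the process meets $(t,\Delta,\eps)$, where $\eps\ge1$ and $\Delta^2\ge C_0\eps s^2$, then $G(\Delta)\ge c_0e^{-\eps}\Delta^3/(s^2\hat s)$.
\end{lemma}
\begin{proof}
The open interval of radius $2s$ around $\E Z_t$ has probability at least $3/4$. Let $h=4s$ in the continuous setting and $h=\lceil4s\rceil$ in the discrete setting, so that $h\le5\hat s$. Shift the interval by $\Delta-kh$ for each integer $0\le k\le\Delta/(2h)$. The shifted intervals are disjoint and lie at distance at least $\Delta/4$ from the mean. By privacy, each has probability at least $\frac34e^{-\eps}$. Lemma~\ref{lem:tail} with $x=\Delta/4$ now gives
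\[
e^{-\eps}\Delta/\hat s\le C'\bigl(s^2G(\Delta)/\Delta^2+e^{-C_0\eps/128}\bigr)
\]
for an absolute constant $C'$. Since $\hat s\le\Delta$ and $\eps\ge1$, the last term accounts for at most half of the left side when $C_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}(b)]
By \eqref{eq:budget}, it suffices to find an absolute constant $M$ such that $\omega_\rho(Mv)\le G(b)/10$ for every $\rho=(t,\Delta,\eps)$ of scale $b$ that the process meets. We still write $s=\sqrt{vt}$.

\emph{Case 1: $\eps\ge1$ and $\Delta^2\ge C_0\eps s^2$.} We claim that $\omega_\rho(Mv)\le M^{-1}e^{-\eps}\Delta^3/(s^2\hat s)$ for $M\ge1$. This is immediate if $\rho$ is peaked at $Mv$. Otherwise $y=\eps Ms^2/\Delta^2\ge1$ and the weight is $e^{-\eps y}\le e^{-\eps}/y$, so the claim follows from $\hat s\le\Delta$. By Lemma~\ref{lem:demand}, any large $M$ works.

\emph{Case 2: $\eps<1$ or $\Delta^2<C_0\eps s^2$.} For $M\ge C_0$ the requirement is flat at $Mv$, with weight $e^{-MA}$, where $A=\eps^2s^2/\Delta^2$. Put
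\[
k=\bigl\lceil\max\{1/\eps,\ C_0\eps s^2/\Delta^2\}\bigr\rceil,\qquad\eps'=k\eps.
\]
The maximum exceeds $1$, so $1\le\eps'\le2\max\{1,C_0A\}$. Also $(k\Delta)^2\ge C_0\eps's^2$. Group privacy, Lemma~\ref{lem:demand} and $\hat s\le k\Delta$ give
\[
1\ge G(k\Delta)\ge c_0e^{-\eps'}(k\Delta)^2/s^2=c_0e^{-\eps'}\eps'^2/A.
\]
If $A\le1/C_0$, then $\eps'\le2$ and this forces $A\ge c_0e^{-2}$. So in all cases $A=\Omega(1)$, and hence $\eps'=O(A)$. The same display gives $G(k\Delta)\ge c_0e^{-\eps'}$. Since $1\le k\Delta/b\le\eps'$, we obtain $G(b)\ge c_0e^{-2\eps'}\ge e^{-O(A)}$. This is at least $10e^{-MA}$ for any large absolute constant $M$.
\end{proof}

\section{The iterated-logarithm mechanism}\label{sec:il}

We now give one explicit process for all privacy levels. It is the core process run on a random clock. Let
\[
\Lambda(y)=\log y\,(\log\log y)^2,\qquad\mu(y)=\frac1{y^2\Lambda(y)}\quad\text{for }y\ge y_0=e^{e^2}.
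\]
Note that $\int_Y^\infty y\mu(y)\,dy=1/\log\log Y$, which equals $1/2$ at $Y=y_0$.

\begin{definition}
Let $S_t$ be $t/2$ plus a compound Poisson process with L\'evy density $\mu$ on $[y_0,\infty)$. The \emph{IL process} for sensitivity $\Delta$ is $Z_t=B_{\Delta^2S_t}$, where $B$ is an independent process with $B_V\sim P_V$.
\end{definition}

The IL process is symmetric, and $\Var Z_t=\Delta^2\E S_t=t\Delta^2$.

\subsection{The high $\eps$ regime}

\begin{theorem}\label{thm:high}
There is an absolute constant $C$ such that, for every $\Delta$ and every $\eps\ge1$, the IL noise $Z_t$ is $\eps$-DP for sensitivity $\Delta$ whenever its MSE $t\Delta^2$ is at least $C\,V^*(\eps,\Delta)$.
\end{theorem}
\begin{proof}
Let $Z'$ be the process constructed for Corollary~\ref{cor:examples}(a). It consists of a core of rate $O(1)$ and jumps with intensity $O(\Delta^{-3}e^{-|x|/(64\Delta)})$ at $x$. The IL process consists of a core of rate $\Delta^2/2$ and jumps with intensity $\int p_{\Delta^2y}(x)\mu(y)\,dy$.

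Let $Y=Y_0+x^2/\Delta^2$ for a large absolute constant $Y_0$. For $y\in[Y,2Y]$ we have $\mu(y)=\Omega(Y^{-5/2})$ and $p_{\Delta^2y}(x)=\Omega(\Delta^{-1}Y^{-1/2})$, using Lemma~\ref{lem:core}(iii) in the discrete setting. So the IL jump intensity is $\Omega(\Delta^{-1}(1+|x|/\Delta)^{-4})$.

For a large absolute constant $C$, the core rate and the jump intensity of $Z$ are thus at least $\Delta^2/C$ times those of $Z'$. Hence $Z_t$ has the law of $Z'_{t\Delta^2/C}$ plus independent noise, and post-processing finishes the proof.
\end{proof}

\begin{corollary}\label{cor:dropout}
For every $\eps\ge1$ there is an infinitely divisible noise with MSE $O(V^*(\eps,\Delta))$ such that, for all $\gamma\in(0,1]$, the sum of a fraction $\gamma$ of the shares is $(\eps+\frac32\log\frac1\gamma)$-DP for sensitivity $\Delta$.
\end{corollary}
\begin{proof}
Take $t\Delta^2=CV^*(\eps,\Delta)$ and use $V^*(\eps+\frac32\log\frac1\gamma,\Delta)\le\gamma V^*(\eps,\Delta)$.
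\end{proof}

\subsection{The low $\eps$ regime}

For a fixed $c\in\R$ and large $t$, we use the notation
\begin{equation}\label{eq:notation}
\ell=\log\log t,\qquad a=\sqrt{2\ell+5\log\ell+c},\qquad g_w(x)=a\phi_w(x)+\phi_w'(x)=\Bigl(a-\frac xw\Bigr)\phi_w(x).
\end{equation}

\begin{theorem}\label{thm:low}
Let $c>-\log\pi$. For all sufficiently large $t$, the IL noise $Z_t$ is $\eps$-DP for sensitivity $\Delta$, where
\[
t\eps^2=2\log\log t+5\log\log\log t+c.
\]
\end{theorem}

The Gaussian bulk of $Z_t$ begins to decay too quickly at about $a$ standard deviations. We show that the event of one large clock jump supplies just enough density there to compensate.

\begin{proof}
Let $T=t\Delta^2$, $\alpha=\eps/\Delta=a/\sqrt T$ and $W=S_t/t\ge1/2$. The density $\E\,p_{WT}(z)$ of $Z_t$ is even and nonincreasing in $|z|$. For $z>0$ and $x=z/\sqrt T$, define
\[
F_w(x)=\begin{cases}T\bigl(\alpha p_{wT}(z)+p_{wT}'(z)\bigr)=g_w(x)&\text{(continuous)},\\ T\bigl(e^\alpha p_{wT}(z)-p_{wT}(z-1)\bigr)&\text{(discrete)}.\end{cases}
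\]
It suffices to show that $\E F_W(x)\ge0$, because the log-density is then $\alpha$-Lipschitz. Let $Q_+(x)$ and $Q_-(x)$ be the expectations of the positive and negative parts of $F_W(x)$.

Let $w\ge1/2$. If $g_w(x)<0$ then $w<x/a$, so
\begin{equation}\label{eq:gneg}
g_w(x)\ge-2xe^{-ax/2}.
\end{equation}
In both settings we also have
\begin{equation}\label{eq:F}
F_w(x)=g_w(x)+O\Bigl(\frac{a^2}{\sqrt{wt}}\Bigr),\qquad F_w(x)\ge-6xe^{-ax/8},\qquad F_w(x)\ge0\ \text{ for }x<\frac a4.
\end{equation}
In the discrete setting, the first statement follows from Lemma~\ref{lem:core}(iii), and the other two from Lemma~\ref{lem:core}(ii) with sensitivity $1$ and privacy parameter $\alpha$. So we may assume $x\ge a/4$. All estimates below are uniform in $x$.

\emph{(The positive part)} The clock jumps larger than $t$ contribute jumps $u>1$ to $W$. These have intensity $1/(u^2\Lambda(tu))$, which is decreasing and has total mass $o(1)$. The rest of $W$ is independent of them and has mean at most $1$, so it is at most $a$ with probability $1-o(1)$. By considering exactly one large jump, we see that the law of $W$ dominates the density $(1-o(1))/(w^2\Lambda(tw))$ on $w\ge a+1$.

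On $I=[x^2/\sqrt a,\,x^3]$ we have $w\ge a+1$ and $x/w\le1$. Substituting $w=x^2u$ and using $\int_0^\infty\phi_u(1)u^{-2}du=1$ gives
\[
\int_Ig_w(x)\frac{dw}{w^2}\ge\frac{a-1}{x^3}\int_{1/\sqrt a}^x\phi_u(1)\frac{du}{u^2}=(1-o(1))\frac a{x^3}.
\]
By \eqref{eq:F}, replacing $g_w$ with $F_w$ changes this integral by $O(a^3t^{-1/2}x^{-3})$. Therefore
\begin{equation}\label{eq:pos}
Q_+(x)\ge\frac{(1-o(1))\,a}{x^3\Lambda(tx^3)}\ge\frac1{x^4\Lambda(t)}.
\end{equation}
The last step uses that $\Lambda(y)y^{-1/3}$ is eventually decreasing.

\emph{(The critical range)} Since $c>-\log\pi$, we can fix $\eta>0$ with $e^{-c/2}/\sqrt\pi<(1+\eta)^{-3}$. Let $x\le(1+\eta)a$. For $d\ge0$ we have $-g_w(aw+d)\le(d/w)e^{-ad}\phi_w(aw)$, and $de^{-ad}\le1/(ea)$. Hence
\begin{equation}\label{eq:deficit}
\sup_x\,(-g_w(x))\le\frac{e^{-a^2w/2}}{e\sqrt{2\pi}\,a\,w^{3/2}}.
\end{equation}
The right side is decreasing in $w$, and is $O(1)$ for $w\ge1/2$.

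The part of $W$ due to the drift and to clock jumps at most $\sqrt t$ has mean $1-1/(\ell-\log2)$ and variance at most $t^{-1/2}$. By Chebyshev's inequality, except with probability $t^{-1/4}$,
\[
W\ge w_0:=1-\frac1{\ell-\log2}-t^{-1/8}.
\]
Since $a^2(1-w_0)/2\to1$, the bounds \eqref{eq:F} and \eqref{eq:deficit} give
\[
Q_-(x)\le(1+o(1))\frac{e^{-a^2/2}}{\sqrt{2\pi}\,a}+O(t^{-1/4})=\frac{e^{-c/2}/\sqrt\pi+o(1)}{2\ell^3\log t}.
\]
On the other hand, the first bound in \eqref{eq:pos} gives
\[
Q_+(x)\ge\frac{(1+\eta)^{-3}-o(1)}{2\ell^3\log t}.
\]
By the choice of $\eta$, we have $Q_+(x)\ge Q_-(x)$ for large $t$.

\emph{(The tail)} For $x\ge(1+\eta)a$, by \eqref{eq:pos} it is enough to show $x^4\Lambda(t)Q_-(x)=o(1)$. If $x\le\log t$, then \eqref{eq:gneg} and \eqref{eq:F} bound this quantity by
\[
2\Lambda(t)x^5e^{-ax/2}+o(1)=O(\ell^2a^5e^{-\eta\ell})+o(1)=o(1).
\]
If $x>\log t$, then \eqref{eq:F} bounds it by $6\Lambda(t)x^5e^{-ax/8}=o(1)$.
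\end{proof}

\section{A matching lower bound for arbitrary shares}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $X_1,X_2,\dots$ be i.i.d.\ with variance $\sigma^2\in(0,\infty)$, and let $c<-\log\pi$. For large $n$, define $\eps_n>0$ by
\[
n\sigma^2=\frac{\Delta^2}{\eps_n^2}\bigl(2\log\log n+5\log\log\log n+c\bigr).
\]
Then for infinitely many $n$, the noise $X_1+\dots+X_n$ is not $\eps_n$-DP for sensitivity $\Delta$, and is not even $(\eps_n,1/n)$-DP.
\end{theorem}

The idea is that privacy for $n$ parties needs rare shares of size about $a\sigma\sqrt n$. The variance spent on such shares is missing from the Gaussian bulk for all smaller $n$, and this increases the need for rare shares there. We show that this feedback cannot be sustained when $c<-\log\pi$.

Suppose, for a contradiction, that $(\eps_n,1/n)$-DP holds for all large $n$. We only use the shifts $\pm\Delta$, so after translating and rescaling we may assume that $X=X_1$ has mean $0$ and variance $1$. We use \eqref{eq:notation} with $t=n$, writing $\ell_n$ and $a_n$ when needed. Put $Y=X/\sqrt n$, $\theta=\ell^{-14}$, and
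\[
w_n=n\E[Y^2;|Y|\le\theta],\qquad r(L)=\E[X^2;X^2>\exp(e^L)],\qquad\kappa=\frac{e^{-c/2}}{e\sqrt\pi}>\frac1e.
\]
For large $n$, the sequence $w_n$ increases to $1$ and satisfies $1-w_n\ge r(\ell_n)$. The function $r$ decreases to $0$. Fix a small $\eta>0$ and define
\begin{gather*}
\psi(y)=\min\{|y|^{5/2},|y|\},\qquad D_n=n\E\psi(Y),\\
H_n(y)=(1+\eta)^2\,\ell a\,\phi_{1+\eta}(y-aw_n)\,\mathbf 1[|y-a|\le\eta a].
\end{gather*}

\begin{lemma}\label{lem:one}
For all large $n$,
\[
(1-\eta)\,\kappa\,\frac{e^{\ell r(\ell)}}{\ell^2\log n}\le n\E H_n(|Y|)+\eta D_n.
\]
\end{lemma}
\begin{proof}
The left side is $e^{-\ell+o(\ell)}$, so we may assume $D_n\le e^{-\ell/2}$. Let $U=(X_1+\dots+X_n)/\sqrt n$, $h=\Delta/\sqrt n$ and $\tau=\ell^{-2}$. Then $\eps_n=ah$, $\|g_\tau\|_\infty=O(\ell^2)$ and $\|g_\tau'''\|_\infty=O(\ell^5)$. For every $x$, privacy gives
\[
\E\phi_\tau(x-h-U)\le e^{ah}\,\E\phi_\tau(x-U)+\|\phi_\tau\|_\infty/n.
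\]
Expanding in $h$ and dividing by $h$ leaves errors of order $\ell^3/\sqrt n$. So for large $n$,
\begin{equation}\label{eq:test}
\E g_\tau(x-U)\ge-n^{-1/3}.
\end{equation}
We use this at $x=aw_n+1/a$.

Call a summand of $U$ \emph{large} if its absolute value exceeds $\theta$, and let $q=\Pr[|Y|>\theta]$. From $\E Y=0$ and the definition of $\psi$,
\[
nq\le\ell^{35}D_n,\qquad n\bigl|\E[Y;|Y|\le\theta]\bigr|\le\ell^{21}D_n,\qquad n\E[|Y|^3;|Y|\le\theta]\le\ell^{-7}D_n.
\]
For $i\in\{0,1\}$, let $U_i$ be a sum of $n-i$ independent copies of $Y$ conditioned on $|Y|\le\theta$. Then $m_i:=\E U_i=o(1/\ell)$ and $u_i:=\tau+\Var U_i=w_n+o(1/\ell)$. Following Lindeberg, replace the summands of $U_i$ one at a time by Gaussians of the same mean and variance. Taylor's theorem gives, uniformly in $z$,
\[
\E g_\tau(z-U_i)=g_{u_i}(z-m_i)+O(\ell^5\cdot\ell^{-7}D_n).
\]
Now split \eqref{eq:test} according to the number of large summands. Two or more contribute $O(\ell^2(nq)^2)=O(\ell^{-2}D_n)$. Writing $g^+$ for the positive part of $g$, we get
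\begin{equation}\label{eq:split}
-(1-q)^ng_{u_0}(x-m_0)\le n\E\bigl[g_{u_1}^+(x-m_1-Y);|Y|>\theta\bigr]+O(\ell^{-2}D_n)+n^{-1/3}.
\end{equation}

On the left, $x-m_0=au_0+(1+o(1))/a$ and $(1-q)^n\to1$. Since $a^2(1-w_n)/2\ge\ell r(\ell)$, the left side equals
\[
(1+o(1))\frac{e^{-a^2w_n/2}}{e\sqrt{2\pi}\,a}\ge(1-o(1))\frac\kappa2\cdot\frac{e^{\ell r(\ell)}}{\ell^3\log n}.
\]
The term $n^{-1/3}$ is negligible compared with this.

On the right, $x-m_1=aw_n+o(1)$ and $u_1\to1$. If $|y-a|>\eta a$, then $|x-m_1-y|\ge\eta a/2$, so $g_{u_1}^+(x-m_1-y)\le e^{-\Omega(\eta^2\ell)}$. As $nq\le\ell^{35}D_n$, these values of $Y$ contribute $O(\ell^{-2}D_n)$. If $|y-a|\le\eta a$, then
\[
g_{u_1}^+(x-m_1-y)\le(1+\eta+o(1))\,a\cdot\sqrt{1+\eta}\;\phi_{1+\eta}(y-aw_n)\le H_n(y)/\ell.
\]
Multiply \eqref{eq:split} by $\ell$ and add the same inequality for $-X$. Since $H_n(Y)+H_n(-Y)=H_n(|Y|)$, the lemma follows.
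\end{proof}

\begin{lemma}\label{lem:feedback}
Let $R(L)=\int_L^\infty u^{-2}e^{ur(u)}du$. There is $\kappa'>1/e$ such that $r(L-1)\ge\kappa'R(L)$ for all large $L$.
\end{lemma}
\begin{proof}
Divide the inequality of Lemma~\ref{lem:one} by $n$ and sum over $n\ge N=\lfloor\exp(e^L)\rfloor$. Since $\ell_{n+1}-\ell_n\le1/(n\log n)$ and $r$ is nonincreasing, the left sides sum to at least $(1-2\eta)\kappa R(L)$. We bound the right sides for each fixed value of $X$.

Consider the indices $n\ge N$ with $H_n(|X|/\sqrt n)\ne0$. They satisfy $|X|/\sqrt n\in[(1-\eta)a_n,(1+\eta)a_n]$. So they exist only if $X^2>N$. With $\bar a=\sqrt{2\log\log X^2}$, they satisfy $a_n=(1+o(1))\bar a$ and $\ell_na_n=(1+o(1))\bar a^3/2$, uniformly as $N\to\infty$. The sequence $a_nw_n$ is nondecreasing, so $z_n=|X|/\sqrt n-a_nw_n$ is decreasing. At each of these indices,
\[
z_n-z_{n+1}\ge\frac{|X|}{\sqrt n}-\frac{|X|}{\sqrt{n+1}}\ge d:=(1-\eta)^4\frac{\bar a^3}{2X^2}.
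\]
The sum of $\phi_{1+\eta}$ over a $d$-separated set is at most $1/d+1$, and $d=o(1)$. Hence
\[
\sum_{n\ge N}H_n(|X|/\sqrt n)\le(1+O(\eta))\,X^2\,\mathbf 1[X^2>N].
\]

Next, $\sum_{n\ge N}\psi(X/\sqrt n)\le\int_0^\infty\psi(X/\sqrt u)\,du=6X^2$. If $X^2\le\exp(e^{L-1})$, then $X^2\le\sqrt N$, and the same sum is $O(|X|^{5/2}N^{-1/4})=O(X^2N^{-1/8})$. Taking expectations gives
\[
(1-2\eta)\kappa R(L)\le(1+O(\eta))\,r(L-1)+O(N^{-1/8}).
\]
The last term is $o(R(L))$ because $R(L)\ge1/L$. As $\kappa>1/e$, a small enough $\eta$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:feedback}, $R(L)$ is finite and tends to $0$. Using $e^z\ge z^2/2$ and then the lemma,
\[
R(L)-R(L+2)\ge\tfrac12r(L+1)^2\ge\tfrac12\kappa'^2R(L+2)^2.
\]
So $1/R(L+2)-1/R(L)\ge\kappa'^2/4$ for large $L$, which gives $R(L)=O(1/L)$. Thus $\zeta=\liminf_{L\to\infty}LR(L)$ is finite, and $\zeta\ge1$.

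Lemma~\ref{lem:feedback} gives $\liminf_{u\to\infty}ur(u)\ge\kappa'\zeta$. Inserting this into the definition of $R$ and using $e^z\ge ez$, we find
\[
\zeta\ge e^{\kappa'\zeta}\ge e\kappa'\zeta>\zeta,
\]
a contradiction.
\end{proof}

\section{Conclusion}

The error bounds of \cite{HM25} do not require a noise tuned to $\eps$, or knowledge of how many parties are honest. The convolution powers of one distribution attain them for all $\eps\ge1$. As $\eps\to0$, using one distribution costs a factor of $(1+o(1))\log\log(1/\eps)$ in the MSE. The IL mechanism matches the lower bound on this cost up to an additive $o(\Delta^2/\eps^2)$.

\subsection{Open questions}
\begin{itemize}
\item We made no attempt to optimize the absolute constants in Theorems~\ref{thm:family} and~\ref{thm:high}, and Theorem~\ref{thm:low} is asymptotic. Can the best process for a given finite family of requirements be computed efficiently?
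\item Is there an integral test that decides exactly which sequences $(\eps_n)$ are attainable with i.i.d.\ shares of a given variance? Our results do not decide the boundary case $c=-\log\pi$.
\end{itemize}

\appendix
\section{Appendix}
\subsection{Deferred proof of Lemma~\ref{lem:core}}\label{app:core}

The Skellam mass function is even. It is also log-concave, being a convolution of log-concave sequences, so it is nonincreasing in $|x|$. The same holds for the Gaussian density.

(i) For the Gaussian, use $-x^2/(2V)\le V\theta^2/2-\theta|x|$. For the Skellam distribution, Fourier inversion gives
\[
p_V(k)e^{\theta k}=\frac1{2\pi}\int_{-\pi}^\pi e^{V(\cosh(\theta+iu)-1)-iuk}\,du\le\frac{e^{V\chi(\theta)}}{2\pi}\int_{-\pi}^\pi e^{-V(1-\cos u)}du\le e^{V\chi(\theta)}\min\{1,V^{-1/2}\},
\]
where we used $1-\cos u\ge2u^2/\pi^2$.

(ii) For the Gaussian, $p_V(x-\xi)/p_V(x)\le e^{|x|\Delta/V}$, and we set $x_0=\alpha V/2$. For the Skellam distribution, differentiating the generating function gives $kp_V(k)=\frac V2(p_V(k-1)-p_V(k+1))$. By monotonicity, $p_V(k-1)\le(1+2k/V)p_V(k)$ for $k\ge1$. Hence $p_V(x-\xi)/p_V(x)\le(1+2|x|/V)^\Delta$, and we set $x_0=(e^\alpha-1)V/2$.

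In both cases the hypothesis gives $|x|\ge x_0\ge\alpha V/2\ge4\Delta$. The ratio is at most $e^{2|x|\Delta/V}$, so
\[
p_V(x-\xi)-p_V(x)\le\frac{2|x|\Delta}V\,p_V(x-\xi).
\]
Take $\theta=\alpha/4$. Then $V\chi(\theta)\le\theta x_0/4$. This is an equality for the Gaussian, and for the Skellam distribution it follows from $\cosh\theta-1\le\theta(e^\theta-1)/2\le\theta(e^\alpha-1)/8$. Since $|x-\xi|\ge3|x|/4$, part (i) gives $p_V(x-\xi)\le V^{-1/2}e^{-\theta|x|/2}$, as required.

(iii) On $[-\pi,\pi]$ we have $|e^{-V(1-\cos u)}-e^{-Vu^2/2}|\le Vu^4e^{-2Vu^2/\pi^2}$, whose integral is $O(V^{-3/2})$. The integral of $e^{-Vu^2/2}$ outside $[-\pi,\pi]$ is also $O(V^{-3/2})$. Fourier inversion gives the first estimate. The second follows from the first and $\|\phi_V''\|_\infty=O(V^{-3/2})$. \qed

\end{document}
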